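\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\eps{\varepsilon}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\renewcommand\labelenumi{\roman{enumi})}

\title{Critical Capture Radius and Team Size in a Planar\\
Multi-Pursuer Game with a Slightly Superior Evader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the game of kind for a planar multi-pursuer single-evader game with simple motion, in which the evader has maximum speed $1$ and the pursuers $1-\eps$. Let $r^*$ be the critical capture radius, above which the pursuers win. If $3k$ pursuers form three groups of $k$, and the evader is inside every triangle with one vertex in each group, then $c\,\eps^{k+1}\le r^*\le C\eps^{k}$, with constants depending on the initial positions. The order is exactly $\eps$ for $k=1$, and exactly $\sqrt\eps$ for an evader starting on the boundary of the pursuers' convex hull. The upper bound comes from a switching strategy in which the pursuers take turns in cutting the corners of a common path. As a consequence, for sufficiently small $\eps$ and $0<\log(R/r)\le\eps^{-1/6}$, the least number of pursuers with capture radius $r$ that can win from distance $R$ has order $1+\log(R/r)/\log(1/\eps)$. For each fixed, sufficiently small $\eps$, this number is sublinear in $R/r$.
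\end{abstract}

\noindent Keywords: Pursuit-evasion games; superior evader; game of kind; switching strategies.

\section{Introduction}

A basic question in multi-agent pursuit is how far the size of a team can make up for its lack of speed. When all agents have simple motion and the same speed, the answer is classical: the pursuers can reach the evader if and only if it starts in the interior of their convex hull \cite{pshenichnyi,jankovic,kopparty}. Building on their solution of the two-pursuer game \cite{cg2022}, Casini and Garulli \cite{cg2025} treated a positive capture radius $r$ in the plane. They showed that capture is possible exactly when the distance from the evader to the convex hull is less than $r$, and designed switching strategies achieving it. They indicate the case of a superior evader as a subject for future work.

A superior evader changes the game completely. Chernous'ko \cite{chernousko} proved that any speed advantage is enough to avoid contact with any finite team; see \cite{zak,abrahamsen,ibragimov} for extensions. A positive capture radius is therefore indispensable, and the game of kind asks how large it must be. Optimal approach distances have been studied for one pursuer in a disc \cite{flynn} and for an evader passing between two pursuers \cite{hagedorn}. For larger teams, the literature offers conditions based on encirclement \cite{chen,ramana,fang}. The obvious winning formation, a ring of overlapping capture discs at distance $R$, needs about $\pi R/r$ pursuers. On the other hand, the evasion strategies in \cite{chernousko,abrahamsen} pass successive pursuers at rapidly decreasing distances, which leaves room for exponentially smaller teams. We are not aware of a pursuit strategy that forces such a decrease.

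This paper shows that the pursuers can force it when the speeds are close, and identifies its rate. With speed ratio $1-\eps$, each additional pursuer on each of three sides of the evader reduces the critical radius by a factor of order $\eps$, up to a single overall factor $\eps$.

The contributions are the following. First, a switching strategy is constructed with which three surrounding groups of $k$ pursuers win with capture radius $C\eps^k$. It does not use the evader's velocity. Second, an evasion strategy is constructed that keeps distance $c\,\eps^{h+1}$ from the whole team, if some closed half-plane through the evader contains only $h$ pursuers. For $h=1$ it keeps distance $c\,\eps$. The use of nested distance scales is due to Chernous'ko. The new point is that each scale but one costs only one power of $\eps$. Third, the least number of pursuers needed for capture is determined up to a constant factor, for small $\eps$ and $\log(R/r)\le\eps^{-1/6}$. The exact exponent, between $k$ and $k+1$, is not determined for $k\ge2$. The constants are large and have not been optimized, so the results should be read as asymptotic laws.

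Section~\ref{sec:game} formulates the game, and Section~\ref{sec:kind} states the bounds on the critical radius. The pursuit and evasion strategies are given in Sections~\ref{sec:pursuit} and~\ref{sec:evasion}. Section~\ref{sec:size} deals with the team size, and Section~\ref{sec:concl} concludes.

\subsection{Notation and definitions}
The Euclidean norm and scalar product are $\|x\|$ and $x\cdot y$. The closed disc with center $P$ and radius $\rho$ is $\cC(P,\rho)$. We set $u_\theta=(\cos\theta,\sin\theta)$ and call $\theta$ the \emph{slope} of this direction. Logarithms are natural.

\section{Multi-pursuer game with a superior evader}\label{sec:game}

An evader $E$ and pursuers $P_1,\dots,P_p$ move in the plane along Lipschitz paths, with
\[
\|\dot E\|\le1,\qquad \|\dot P_i\|\le\sigma=1-\eps,\qquad 0<\eps\le\tfrac14 .
\]
We write $v=\dot E$ and $x_i=P_i-E$, and assume $x_i(0)\ne0$. Capture occurs when $\|x_i\|\le r$ for some $i$. A \emph{pursuit strategy} is a nonanticipative map from evader paths to pursuer paths. It is \emph{winning} if every evader path is captured in finite time.

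\begin{definition}
The \emph{critical radius} $r^*$ of an initial configuration is the infimum of the radii $r>0$ for which a winning pursuit strategy exists.
\end{definition}

The pursuit strategies below use only present and past positions. The evasion strategies produce polygonal paths, with finitely many turns in bounded time, decided from observed positions. Hence they generate a well-defined play against every pursuit strategy.

\subsection{A two-pursuer maneuver}

Fix a small sampling time $t_s>0$. Let $\hat E$ be the piecewise linear path with $\hat E(0)=E(0)$ and $\hat E((l+1)t_s)=E(lt_s)$ for $l=0,1,\dots$. The \emph{guide} $F=E(0)+\sigma(\hat E-E(0))$ has speed at most $\sigma$, and its velocity is known from past positions. Moreover,
\begin{equation}\label{eq:guide}
\|F(t)-E(t)\|\le 2t_s+\eps t .
\end{equation}
The next maneuver is a variant of parallel pursuit \cite{pshenichnyi}.

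\begin{lemma}\label{lem:merge}
Let $0<\beta<1$. Two pursuers $A,B$ at distance $b>0$ can meet within time $b/(2\sigma\beta)$, while $A-F$ and $B-F$ stay within $\beta b/2$ of the segment joining their initial values.
\end{lemma}
\begin{proof}
Let $g$ be the initial unit vector from $A$ to $B$, and write $\dot F=\sigma(\alpha g+w)$ with $w\perp g$. Set
\[
\dot A=\sigma\big(\max\{\alpha,\beta\}\,g+\sqrt{1-\beta^2}\,w\big),\qquad
\dot B=\sigma\big(\min\{\alpha,-\beta\}\,g+\sqrt{1-\beta^2}\,w\big).
\]
Both speeds are at most $\sigma$. The vector $B-A$ stays parallel to $g$ and shortens at rate at least $2\sigma\beta$. The $g$-coordinate of $A-F$ is nondecreasing, and that of $B-F$ is nonincreasing. Their common transversal coordinate changes at rate at most $\sigma\beta^2$.
\end{proof}

\section{Game of kind}\label{sec:kind}

Let $\cP$ be the convex hull of the initial pursuer positions. When the evader is not in its interior, two pursuers determine the order of $r^*$, in analogy with \cite{cg2025}.

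\begin{theorem}\label{th:outside}
Suppose that $E(0)$ is not interior to $\cP$. Let $D$ be its distance from $\cP$, let $b$ be the diameter of $\cP$, and let $R=\min_i\|x_i(0)\|$. Then
\[
\max\{D,\,R\sqrt\eps\}\le r^*\le D+2b\sqrt\eps .
\]
\end{theorem}
\begin{proof}
Choose a unit vector $e$ with $x_i(0)\cdot e\le-D$ for all $i$, and let $v=e$. Each $x_i\cdot e$ decreases, so $r^*\ge D$. Write $x_i(0)=-\alpha e+\alpha' e'$, where $\alpha,\alpha'\ge0$ and $e'\perp e$ is a unit vector. For the unit vector $\nu=-\sigma e+\sqrt{1-\sigma^2}\,e'$ one has $\dot x_i\cdot\nu\ge-\sigma+\sigma=0$. Hence $\|x_i(t)\|\ge\sigma\alpha+\sqrt{1-\sigma^2}\,\alpha'\ge R\sqrt\eps$.

The upper bound is trivial if the point of $\cP$ nearest to $E(0)$ is a pursuer. Otherwise this point is the orthogonal projection of $E(0)$ on a segment joining two pursuers. Let them apply Lemma~\ref{lem:merge} with $\beta=\sqrt\eps$. Since they meet, at some time one of them has the same $g$-coordinate as the evader. By \eqref{eq:guide}, its distance from the evader is then at most $D+\beta b/2+\eps b/(2\sigma\beta)+2t_s$. This is less than $D+2b\sqrt\eps$ for small $t_s$.
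\end{proof}

Inside $\cP$, the critical radius depends on how many times the evader is surrounded.

\begin{definition}
The evader is \emph{$k$-surrounded} if there are three disjoint groups of $k$ pursuers such that it is interior to every triangle with one vertex in each group. Its \emph{depth} is the least number of pursuers in a closed half-plane whose boundary passes through it.
\end{definition}

Depth also governs the equal-speed problem of simultaneous capture by several pursuers \cite{bopardikar}.

The origin is interior to the triangle $y_1y_2y_3$ exactly when
\begin{equation}\label{eq:det}
\det(y_1,y_2),\ \det(y_2,y_3),\ \det(y_3,y_1)\quad\text{are nonzero and have the same sign.}
\end{equation}
Changing one vertex leaves one determinant unchanged. So, for a $k$-surrounded evader, the sign is common to all the triangles. By bilinearity, \eqref{eq:det} then holds for all $y_l\in\cK_l$, where $\cK_l$ is the convex hull of the vectors $x_i(0)$ of group $l$.

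The next two theorems are the main results.

\begin{theorem}\label{th:pursuit}
If the evader is initially $k$-surrounded, then $r^*\le C\eps^k$, where $C$ depends only on the initial positions.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pursuit}.
\end{proof}

\begin{theorem}\label{th:evasion}
Let $e$ be a unit vector, $d>0$, and $J$ a set of $h\ge1$ pursuers. Suppose that $\|x_i(0)\|\ge d$ for $i\in J$ and $x_i(0)\cdot e\le-d$ for $i\notin J$. Set $\omega=\eps/(10^5h)$. Then $r^*\ge\omega d$ if $h=1$, and $r^*\ge\eps\,\omega^hd$ if $h\ge2$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:evasion}.
\end{proof}

The hypotheses of the two theorems are linked by a selection lemma, in the spirit of the same-type lemma of \cite{barany}.

\begin{lemma}\label{lem:depth}
If no line through the evader contains two pursuers and its depth is $h\ge1$, then it is $\lceil h/3\rceil$-surrounded.
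\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}\label{th:main}
The following bounds hold, with $c,C>0$ depending only on the initial positions.
\begin{enumerate}
\item If $p=3k$ and the evader is $k$-surrounded, then $c\,\eps^{k+1}\le r^*\le C\eps^k$.
\item If no line through the evader contains two pursuers and its depth is $h\ge1$, then $c\,\eps^{h+1}\le r^*\le C\eps^{\lceil h/3\rceil}$.
\item If $k=1$ in i), or $h=1$ in ii), then $c\,\eps\le r^*\le C\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:pursuit} and Lemma~\ref{lem:depth}. In case i), \eqref{eq:det} shows that the origin is not in the convex hull of $\cK_2\cup\cK_3$. Hence Theorem~\ref{th:evasion} applies, with $J$ equal to the first group. In case ii), it applies with $J$ the set of pursuers in a half-plane attaining the depth.
\end{proof}

\begin{example}
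For three non-aligned pursuers, the order of $r^*$ as $\eps\to0$ is now known at every evader position. It is $\eps$ inside the triangle and $\sqrt\eps$ on its sides. Outside the triangle $r^*$ tends to $D$, which is the equal-speed threshold of \cite{cg2025}.
\end{example}

\section{A switching pursuit strategy}\label{sec:pursuit}

Each group will act as a moving wall. The evader can get past a group by outrunning it sideways, but a group that is ahead by $M$ stays ahead for a time $M/\eps$. The group uses this time to collect one more pursuer. Its members then take turns in cutting corners, which raises their lead to order $M/\eps$. If the evader interrupts the process, one pursuer is left outside the group, at a place from which it can be collected again.

\subsection{Cutting corners}

Let $S>0$ and $0<\theta<\theta+\psi\le0.1$. A point performs the \emph{corner} $(\theta,\psi,S)$ if it moves with velocity $\sigma u_\theta$ for a time $S$, and then with velocity $\sigma u_{\theta+\psi}$ for a time $S$. Let $c$ be its displacement, and let $\bar c$ be the mirror image of $c$ in the vertical axis. Define the convex, mirror-symmetric set
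\[
\cL(\theta,\psi,S)=\cC(c,2\sigma S)\cap\cC(\bar c,2\sigma S).
\]
A pursuer \emph{cuts the corner from $o$ to $o'$} if it moves with constant velocity, and its offset from the moving point is $o$ at the start and $o'$ at the end.

\begin{lemma}\label{lem:corner}
Let $\cL=\cL(\theta,\psi,S)$.
\begin{enumerate}
\item $\cC(0,S\psi^2/8)\subset\cL$.
\item Cutting the corner from $o\in\cL$ to $0$ requires speed at most $\sigma$, and the offset stays in $\cL$.
\item Cutting the corner from $0$ to $o'$, with $\|o'\|\le S\psi^2/8$, requires speed at most $\sigma$, and the offset stays within $S\psi$ of both $0$ and $o'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item i) follows from $\|c\|=2\sigma S\cos(\psi/2)\le2\sigma S-S\psi^2/8$. The required speed is $\|c+o'-o\|/(2S)$, which is at most $\sigma$ in both ii) and iii). The offset at time $2Ss$, $0\le s\le1$, is
\[
(1-s)\,o+s\,o'+\min\{s,1-s\}\,y,\qquad y=\sigma S(u_{\theta+\psi}-u_\theta).
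\]
Since $\|y\|\le S\psi$, item iii) follows. Moreover, $y-c=-2\sigma Su_\theta$ and $y-\bar c=2\sigma S(\cos(\theta+\psi),-\sin\theta)$, so $y\in\cL$. In ii) the offset is a convex combination of $o$, $y$ and $0$, and hence belongs to $\cL$.
\end{proof}

\subsection{The strategy of one group}

Consider $k$ pursuers starting at the same point $E(0)+\rho n$, with $\rho>r$. Choose coordinates in which $n=(0,1)$, and let $\tau=(1,0)$. Suppose that $\eps\le\delta\le1/40$, and set
\begin{equation}\label{eq:param}
\lambda=\frac\delta k,\quad \theta_j=2\delta+2(j-2)\lambda,\quad
M_1=r\sin\delta,\quad S_j=\frac{M_{j-1}}{100k\eps},\quad M_j=\frac{\lambda^4S_j}{10^4}\qquad(j\ge2).
\end{equation}
For $2\le j\le k$, let $\cL_j=\cL(\theta_j,\lambda,S_j)$, and let $o_j$ be the offset of $P_j$ from the centroid of $P_1,\dots,P_{j-1}$.

The group steers a reference point $Q$, which starts at the position of the group. Write $x=Q-E=(\xi,\eta)$. The strategy switches between two modes, beginning with the first.

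\medskip\noindent\emph{Advance.} This mode starts with $\xi=0$. The point $Q$ moves with velocity $-n/4$ until $|\xi|=\eta\tan\delta$.

\medskip\noindent\emph{Run.} The point $Q$ follows a fixed schedule, which is abandoned as soon as $\xi=0$. We describe it for $\xi<0$; for $\xi>0$ its mirror image is used. The schedule consists of stages $j=2,\dots,k$, followed by a final ray on which $Q$ and all the pursuers move with velocity $\sigma u_{\theta_{k+1}}$. Stage $j$ starts with $P_1,\dots,P_{j-1}$ at $Q$ and ends with $P_1,\dots,P_j$ at $Q$. During this stage, the other pursuers move with the mean velocity of $P_1,\dots,P_j$. The stage has two parts.
\begin{itemize}
\item \emph{Collection.} The point $Q$ and $P_1,\dots,P_{j-1}$ perform the corner $(\theta_j,\lambda,S_j)$, while $P_j$ cuts it from $o_j$ to $0$.
\item \emph{Rounds.} One round is played for each $m=(1.02)^iM_{j-1}/2$, $i=0,1,\dots$, with $m<M_j$. Set
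\[
\psi=\sqrt{m/(2S_j)},\qquad \Delta=m/16=S_j\psi^2/8,
\]
and let $\theta$ be the last slope used. An auxiliary point $Z$ starts at $Q$ and performs the $j$ corners $(\theta+(l-1)\psi,\psi,S_j)$, $l=1,\dots,j$. Pursuer $P_l$ stays at $Z$ before the $l$-th corner, cuts that corner from $0$ to $\Delta\tau$, and stays at $Z+\Delta\tau$ afterwards. Meanwhile $Q=Z+s\Delta\tau$, where $s$ grows linearly from $0$ to $1$ over the round.
\end{itemize}

If a run is abandoned in stage $j$, the first $j$ pursuers are relabeled so that $P_j$ is the one cutting the current corner. In the following advance, $P_1,\dots,P_{j-1}$ approach $Q$ at relative speed $1/2$ and then stay there. The other pursuers move with the mean velocity of $P_1,\dots,P_{j-1}$. In the first advance, and after a final ray, all the pursuers move with $Q$.

\begin{lemma}\label{lem:wall}
Until capture, and for $t<M_k/\eps$, the strategy is well defined and respects the speed bound. All its slopes lie in $[2\delta,4\delta]$, and $\eta>0$.
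\end{lemma}
\begin{proof}
\emph{Slopes.} In each round $\psi\le\sqrt{M_j/(2S_j)}\le\lambda^2/140$. Within a stage, the values of $\psi$ form a geometric progression of ratio $\sqrt{1.02}$. So the rounds of a stage increase the slope by at most $102\,k\lambda^2/140\le\lambda$. Hence the slope is nondecreasing during a run and stays in $[2\delta,4\delta]$.

We show by induction that every run starts with
\begin{equation}\label{eq:inv}
P_1=Q,\qquad o_j\in\cL_j\quad(j=2,\dots,k).
\end{equation}
This holds for the first run. Assume it for a given run, say with $\xi<0$. The offset $o_j$ does not change before stage $j$. So Lemma~\ref{lem:corner} shows that all pursuer speeds during the run are at most $\sigma$.

\emph{The lead during the run.} Let $\mu=x\cdot u_\theta$, where $\theta$ is the current slope. Since $\xi\le0$, we have
\begin{equation}\label{eq:eta}
\mu>0\ \Longrightarrow\ \eta\ge\mu/\sin4\delta>0 .
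\end{equation}
When $\xi\le0<\eta$, an increase of the slope does not decrease $\mu$. The run starts with $x=\|x\|(-\sin\delta,\cos\delta)$. Here $\|x\|>r$, because $P_1=Q$ and capture has not occurred. Therefore $\mu=\|x\|\sin\delta>M_1$ at the start.

Suppose that stage $j$ starts with $\mu\ge M_{j-1}$. During the collection $\dot\mu\ge-\eps$, so $\mu\ge M_{j-1}-2\eps S_j\ge M_{j-1}/2$. A round lasts $2jS_j$, and during it
\[
2jS_j\,\dot\mu\ \ge\ \Delta\cos4\delta-2jS_j\eps\ \ge\ \frac{0.99\,m}{16}-\frac{M_{j-1}}{50}\ \ge\ 0.02\,m .
\]
Thus a round that starts with $\mu\ge m$ keeps $\mu\ge m$ and ends with $\mu\ge1.02\,m$. It follows that stage $j$ ends with $\mu\ge M_j$. On the final ray, $\mu\ge M_k-\eps t>0$. By \eqref{eq:eta}, $\eta>0$ throughout the run.

\emph{The following advance.} If the run is abandoned on the final ray, \eqref{eq:inv} is clear. Suppose that it is abandoned in stage $j$. The offsets $o_i$ with $i>j$ have not changed, and $o_j,\dots,o_k$ are constant during the advance. So it suffices to show that $o_j\in\cL_j$ and that $P_1,\dots,P_{j-1}$ reach $Q$ before the advance ends. Their speeds in doing so are at most $3/4\le\sigma$.

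If the run is abandoned during the collection, they are already at $Q$, and $o_j\in\cL_j$ by Lemma~\ref{lem:corner}~ii). If it is abandoned during a round, Lemma~\ref{lem:corner}~iii) gives $\|o_j\|\le S_j\psi\le S_j\lambda^2/8$, so $o_j\in\cL_j$. The pursuers $P_1,\dots,P_{j-1}$ are within $\Delta$ of $Q$, and reach it within time $m/8$. By \eqref{eq:eta}, the advance starts with $x$ at distance $\eta\sin\delta\ge m/4$ from the boundary of the cone $\{|\xi|<\eta\tan\delta\}$. Since $\|\dot x\|\le5/4$, the advance lasts at least $m/5$. This proves \eqref{eq:inv} for the next run.

During an advance $x$ is in the above cone, so $\eta>0$. Finally, each run starts with $|\xi|>r\sin\delta$ and has $|\dot\xi|\le3$. Hence the switching times do not accumulate.
\end{proof}

\begin{lemma}\label{lem:ratchet}
Until capture, and for $t<M_k/\eps$,
\begin{equation}\label{eq:ratchet}
\int_0^t\Big(v\cdot n+\frac{1-|v\cdot\tau|}{4}\Big)\,ds\le\rho+5\delta t .
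\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be the time spent advancing in $[0,t]$. During an advance, $\frac{d}{dt}|\xi|\le|v\cdot\tau|$. During a run, $\frac{d}{dt}|\xi|\le|v\cdot\tau|-\sigma\cos4\delta$, and $\sigma\cos4\delta\ge1-2\delta$. Since $\xi(0)=0$, integration gives
\[
A\ge\int_0^t(1-|v\cdot\tau|)\,ds-2\delta t .
\]
During a run $\dot Q\cdot n\le4\delta$. Therefore $0<\eta(t)\le\rho+4\delta t-A/4-\int_0^tv\cdot n\,ds$, and \eqref{eq:ratchet} follows.
\end{proof}

\subsection{Capture by three groups}

Let $E(0)$ be interior to the triangle with vertices $E(0)+\rho_ln_l$, $l=1,2,3$, where $\rho_l>0$ and $\|n_l\|=1$. Take unit vectors $\tau_l\perp n_l$, and the weights $w_l>0$ with $\sum w_l=1$ and $\sum w_ln_l=0$. Define
\[
\rho=\max_l\rho_l,\qquad \gamma=\min_{\|v\|\le1}\sum_{l=1}^3w_l(1-|v\cdot\tau_l|).
\]
Since the $\tau_l$ are not parallel, $0<\gamma\le1$. Moreover, $\gamma$ depends continuously on the configuration.

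\begin{proposition}\label{prop:three}
Let $k$ pursuers start at each vertex, and let $C_0=10^6\cdot40^4$. If
\begin{equation}\label{eq:three}
r\ge\rho\,\big(C_0\,k^5\eps/\gamma^4\big)^k,
\end{equation}
then they can capture the evader within time $8\rho/\gamma$.
\end{proposition}
\begin{proof}
Set $\delta=\gamma/40$ and $\chi=C_0k^5\eps/\gamma^4=10^6k^5\eps/\delta^4$. We may assume $r<\rho_l$ for all $l$. Then $\chi<1$, so $\eps\le\delta$. Let each group play the above strategy. By \eqref{eq:param}, $M_j=M_{j-1}/\chi$, and hence
\[
\frac{M_k}{\eps}=\frac{r\sin\delta}{\eps\chi^{k-1}}\ge\frac{\rho\chi\sin\delta}{\eps}>\frac{8\rho}{\gamma}.
\]
Suppose that capture has not occurred at a time $t<M_k/\eps$. Summing the three inequalities \eqref{eq:ratchet} with weights $w_l$ gives $\gamma t/4\le\rho+\gamma t/8$, that is, $t\le8\rho/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pursuit}]
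By compactness, there is $\zeta>0$ such that \eqref{eq:det} holds whenever each $y_l$ is within $\zeta$ of $\cK_l$. On these triangles $\rho$ is bounded and $\gamma$ is bounded away from zero.

Gather each group at one point by $k-1$ applications of Lemma~\ref{lem:merge}. Pursuers that have met move together, and those not involved copy the velocity of $F$. Fix $\beta$, independently of $\eps$, so small that group $l$ ends within $\zeta/2$ of $F+\cK_l$. The time needed is bounded independently of $\eps$. By \eqref{eq:guide}, for small $\eps$ and $t_s$, group $l$ ends within $\zeta$ of $E+\cK_l$, and Proposition~\ref{prop:three} applies. For the remaining values of $\eps$, enlarge $C$ and use $r^*\le\|x_1(0)\|$.
\end{proof}

\section{An evasion strategy}\label{sec:evasion}

This section proves Theorem~\ref{th:evasion}. The evader runs in a fixed direction until a set of pursuers crowds it. It then imitates the motion of a weighted average of that set, and uses its spare speed to move this average behind itself. The use of an average, rather than of a single pursuer, ensures that no member of the set can get far ahead unless another one falls behind. This allows the evader to leave the whole set behind at once.

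With $h,d,\omega$ as in the theorem, define
\[
\ell_h=\omega d,\qquad \ell_{i-1}=\omega\ell_i\ \ (3\le i\le h),\qquad \ell_1=\eps\omega\ell_2\ \ (\text{if }h\ge2),\qquad B_i=\frac{\ell_i}{10\omega}=\frac{10^4h\ell_i}{\eps}.
\]
The claim is that $r^*\ge\ell_1$. For $i\ge2$,
\begin{equation}\label{eq:scales}
\ell_{i-1}\le\omega\ell_i,\qquad B_{i-1}\le\ell_i/10,\qquad B_1\le\eps\ell_i/10 .
\end{equation}

Time is measured from the start of the maneuver under consideration. For a unit vector $e$, the \emph{deviation} is $D_e(t)=\|E(t)-E(0)-te\|$, and the \emph{lead} of pursuer $a$ is $x_a\cdot e$. Whatever the pursuer does,
\begin{equation}\label{eq:lead}
x_a(t)\cdot e\le x_a(0)\cdot e+D_e(t)-\eps t .
\end{equation}
Let $I$ be a set of $i\le h$ pursuers, at distances $d_1\le\dots\le d_i$ from the evader. We call $I$
\begin{itemize}
\item \emph{regular} if $d_m\ge20\ell_m$ for all $m\le i$;
\item \emph{semiregular} if $d_m\ge20\ell_m$ for all $m<i$;
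\item \emph{crowded} if $d_i\le25\ell_i$.
\end{itemize}
A maneuver is \emph{safe} for $I$ if all pursuers of $I$ stay at distance greater than $\ell_1$.

\begin{lemma}\label{lem:evade}
Let $I$ be a regular set of $i$ pursuers, $1\le i\le h$, and let $e$ be any unit vector. The evader has the following maneuvers, both safe for $I$.
\begin{itemize}
\item[$(\mathrm C_i)$] \emph{Cruise}, for a given $T\in(0,\infty]$. Throughout it, $D_e(t)\le\ell_i+i\omega t$. It lasts at most $T+2\ell_i$. If it ends at time $t$, then $I$ is regular, and either $t\ge T$ or $I$ is crowded.
\item[$(\mathrm O_i)$] \emph{Overtaking}, if $I$ is also crowded. It lasts at most $B_i$, and at its end all the leads in $I$ are at most $-20\ell_i$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $i$, and first build two auxiliary maneuvers.

\emph{Legs.} Suppose that $I$ is semiregular and $d_i\ge10\ell_i$. Let $a$ be a farthest pursuer of $I$, so that $I'=I\setminus\{a\}$ is regular. A \emph{leg} in direction $w$ is the maneuver $(\mathrm C_{i-1})$ for $I'$, with direction $w$ and $T=\ell_i$. For $i=1$ it is the motion with velocity $w$ for a time $\ell_1$. The leg is \emph{complete} if it lasts at least $\ell_i$. Otherwise it is \emph{broken}; then $i\ge2$, and $I'$ ends regular and crowded.

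A leg lasts at most $(1+2\omega)\ell_i$, and during it $D_w(t)\le\omega\ell_i+(i-1)\omega t\le\ell_i/100$. Pursuer $a$ stays at distance at least $7\ell_i$. So the leg is safe for $I$ and ends with $I$ semiregular. For a complete leg of duration $t$,
\begin{equation}\label{eq:leg}
D_w(t)\le i\omega t,\qquad t\le\Big(1+\frac{\eps}{100}\Big)\ell_i,\qquad \|E(t)-E(0)-\ell_iw\|\le\frac{\eps\ell_i}{100}.
\end{equation}

\emph{Breakout.} After a broken leg in any direction, the evader can proceed as follows. It applies $(\mathrm O_{i-1})$ to $I'$ in direction $e$, and then moves with velocity $e$ indefinitely, with one exception. The first time that $\|x_a\|$ falls to $25\ell_1$, it applies $(\mathrm O_1)$ to $\{a\}$ in direction $e$.

After the first overtaking, the leads in $I'$ are at most $-20\ell_{i-1}$, and $\|x_a\|\ge6.8\,\ell_i$ by \eqref{eq:scales}. So at least $3\ell_i$ time units of straight motion precede the second overtaking. They lower the leads in $I'$ by at least $3\eps\ell_i$, whereas the second overtaking raises them by at most $2B_1\le\eps\ell_i/5$. Hence these leads never again exceed $-20\ell_{i-1}$. After the second overtaking, the lead of $a$ stays at most $-20\ell_1$. Thus the breakout is safe for $I$, and $I$ is semiregular at all times outside the two overtakings. Its deviation satisfies
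\begin{equation}\label{eq:break}
D_e\le2(B_{i-1}+B_1)\le0.4\,\ell_i .
\end{equation}

\emph{Proof of $(\mathrm C_i)$.} The evader performs legs in direction $e$ until one is broken, and then the breakout. The \emph{checkpoints} are time $0$, the ends of the legs, and a sequence of times during the breakout that are outside the overtakings and spaced by between $\ell_i$ and $2\ell_i$. The evader stops at the first checkpoint at which $t\ge T$ or $I$ is crowded.

If it does not stop at a checkpoint, then $d_i>25\ell_i$. So a leg can start, and $d_i>21\ell_i$ at the next checkpoint. Hence $I$ is regular at every checkpoint. The complete legs contribute at most $i\omega t$ to the deviation. The current or broken leg contributes at most $\ell_i/100$, and the breakout at most $0.4\,\ell_i$.

\emph{Proof of $(\mathrm O_i)$.} Let $b$ be an initially farthest pursuer of $I$, and set
\[
z=\frac{19}{20}\,x_b+\frac1{20\,i}\sum_{a\in I}x_a .
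\]
The point $E+z$ has speed at most $\sigma$, and $18\ell_i\le\|z(0)\|\le25\ell_i$. Choose points $c_0=z(0),c_1,\dots,c_L=-32\ell_ie$, with norms in $[18\ell_i,32\ell_i]$, such that $\|c_{s+1}-c_s\|\le\eps\ell_i$ and $L\le100/\eps$.

Step $s$ starts with $\|z-c_s\|\le2\ell_i$. Write $z-c_s=\ell_i(w+w')$ with unit vectors $w,w'$, and perform one leg in each of these directions. If both are complete, \eqref{eq:leg} gives, at the end of the step,
\[
\|z-c_s\|\le2\sigma\Big(1+\frac{\eps}{100}\Big)\ell_i+\frac{\eps\ell_i}{50}\le(2-\eps)\ell_i .
\]
So $\|z-c_{s+1}\|\le2\ell_i$, as required for the next step. Within a step, relative positions change by less than $5\ell_i$. Therefore $11\ell_i\le\|z\|\le39\ell_i$ throughout. Since $d_i\ge\|z\|$, every leg can start.

The evader stops stepping at the first broken leg, or at the end of the first step after which some lead in $I$ is at most $-30\ell_i$. This takes at most $L$ steps, because $\|z-c_L\|\le2\ell_i$ implies $z\cdot e\le-30\ell_i$. At that moment all the leads in $I$ are at least $-35\ell_i$. Their weighted average $z\cdot e$ is at most $39\ell_i$, and each weight is at least $1/(20i)$. Hence
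\begin{equation}\label{eq:all}
x_a\cdot e\le1480\,i\,\ell_i\qquad\text{for all }a\in I .
\end{equation}

Let $T=2000\,i\,\ell_i/\eps$. After a broken leg, the evader performs the breakout for a time $T$. In the other case $I$ is regular, and the evader performs $(\mathrm C_i)$ with this $T$. By \eqref{eq:lead}, one lead then stays at most $-29\ell_i$. So $I$ is never crowded, and the cruise lasts at least $T$.

In both cases, \eqref{eq:lead}, \eqref{eq:break} and \eqref{eq:all} show that the final leads are at most $1480\,i\ell_i+\ell_i-0.99\,\eps T\le-20\ell_i$. The total duration is at most $210\,\ell_i/\eps+T+2\ell_i\le B_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:evasion}]
The set $J$ is initially regular, since $d\ge20\ell_h$. The evader performs $(\mathrm C_h)$ with $T=\infty$. If the cruise ends, $J$ is regular and crowded. The evader then performs $(\mathrm O_h)$, and moves with velocity $e$ forever after. By Lemma~\ref{lem:evade} and \eqref{eq:lead}, this is safe for $J$.

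Over the whole play, $D_e(t)\le\ell_h+2B_h+h\omega t\le d/2+\eps t$. So the lead of every pursuer outside $J$ stays at most $-d/2<-\ell_1$. Hence $r^*\ge\ell_1$.
\end{proof}

\section{Size of the pursuing team}\label{sec:size}

For $0<r<R$, let $N$ be the least number of pursuers with capture radius $r$ that have a winning strategy from some initial positions at distance at least $R$ from the evader. Set
\[
q=\frac{\log(R/r)}{\log(1/\eps)},\qquad\text{so that } r=\eps^qR .
\]

\begin{theorem}\label{th:size}
For each fixed $q>0$ and all sufficiently small $\eps$,
\begin{equation}\label{eq:N1}
2q-2\le N\le3q+3 .
\end{equation}
Moreover, there is an absolute constant $\eps_0>0$ such that, for all $\eps\le\eps_0$,
\begin{align}
q-2\le N&\le21q+3 &&\text{if }\log(R/r)\le\eps^{-1/6},\label{eq:N2}\\
N&\le3\,\eps^{-1/6}\,(R/r)^{2\eps^{1/6}} &&\text{for every }r<R.\label{eq:N3}
\end{align}
\end{theorem}
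\begin{proof}
\emph{Lower bounds.} One pursuer cannot win, so let $p\ge2$. Some line through the evader makes an angle of at least $\pi/(2p)$ with each line joining the evader to a pursuer. One of its sides contains at most $h=\lfloor p/2\rfloor$ pursuers. Theorem~\ref{th:evasion} with $d=R/p$ gives
\[
r^*\ge\frac{\eps R}{p}\Big(\frac{\eps}{10^5h}\Big)^h .
\]
If $q$ is fixed and $p<2q-2$, then $h+1<q$, so $r^*>r$ for small $\eps$. If $p<q-2$ and $\log(R/r)\le\eps^{-1/6}$, then $p\le\eps^{-1/6}$. For $\eps\le\eps_0$, this gives $r^*\ge R\eps^{2h+2}\ge R\eps^{p+2}>r$.

\emph{Upper bounds.} Place $k$ pursuers at each vertex of an equilateral triangle with circumradius $R$, centered at the evader. Proposition~\ref{prop:three} with $k=\lfloor q\rfloor+1$ proves \eqref{eq:N1}.

For an equilateral triangle, $\gamma$ is at least an absolute constant $\gamma_0>0$ whenever the evader is within a quarter of the circumradius from the center. Choose $\eps_0$ so small that
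\begin{equation}\label{eq:eps0}
5\,C_0k^5\eps/\gamma_0^4\le\eps^{1/7}\le1/3\qquad\text{for all }k\le\eps^{-1/6},\ \eps\le\eps_0 .
\end{equation}
In the range of \eqref{eq:N2}, the integer $k=\lfloor7q\rfloor+1$ is at most $\eps^{-1/6}$ if $\eps_0$ is small. It satisfies \eqref{eq:three} by \eqref{eq:eps0}, which proves \eqref{eq:N2}.

For \eqref{eq:N3}, let $k=\lfloor\eps^{-1/6}\rfloor$ and $\vartheta=\eps^{k/7}$. A formation of order $0$ is a single pursuer. A formation of order $s$ and size $a$ consists of $3k$ formations of order $s-1$ and size $\vartheta a$. Of these, $k$ are centered at each vertex of an equilateral triangle with circumradius $4a$.

Suppose that the evader is within $a$ of the center. Let each of the $3k$ subformations translate rigidly, with its center acting as a pursuer in Proposition~\ref{prop:three}. By \eqref{eq:eps0}, one of these centers comes within $\vartheta a$ of the evader. By induction, a pursuer comes within $\vartheta^sa$.

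Take $a=R$ and $s=\lceil\log(R/r)/\log(1/\vartheta)\rceil$, and center the formation at the evader. All the initial distances are at least $4R(1-\vartheta/(1-\vartheta))\ge R$. Therefore
\[
N\le(3k)^s\le3k\,(R/r)^{\log(3k)/\log(1/\vartheta)} .
\]
The exponent is asymptotic to $\frac76\eps^{1/6}$ as $\eps\to0$, and \eqref{eq:N3} follows after reducing $\eps_0$.
\end{proof}

For three equal groups at the vertices of a fixed triangle around the evader, Theorem~\ref{th:main} is more precise than \eqref{eq:N1}. For fixed $q$ and small $\eps$, groups of size $k>q$ win and groups of size $k<q-1$ lose.

\section{Conclusions}\label{sec:concl}

Two-sided bounds have been obtained for the game of kind against a slightly superior evader in the plane. With three surrounding groups of $k$ pursuers, the critical radius lies between constant multiples of $\eps^{k+1}$ and $\eps^k$, and has order $\eps$ when $k=1$. For small $\eps$ and $\log(R/r)\le\eps^{-1/6}$, a team of logarithmic size is necessary and sufficient.

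Several questions are left open. They include the exact exponent for $k\ge2$, and the gap between $\lceil h/3\rceil$ and $h+1$ for arbitrary configurations of depth $h$. The latter is related to whether a pursuer can serve more than one group, as is the gap between $2q$ and $3q$ in \eqref{eq:N1}. Practical use of the pursuit strategy would require much smaller constants than those obtained here.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:depth}}

Let $k=\lceil h/3\rceil$, so that $h\ge3k-2$. Label the ray through each $x_i$ with a plus, and the ray through each $-x_i$ with a minus. List these $2p$ distinct rays in cyclic order, and call $p$ consecutive rays a \emph{window}. A window is the set of rays in an open half-plane whose boundary contains no ray. It represents each pursuer once, and it has at least $h$ labels of each sign.

Suppose that some window contains, as a subsequence, three successive blocks of $k$ equal labels with alternating signs. Any ray of the middle block is a positive combination of any ray of the first block and any ray of the last. So the three blocks give the required groups.

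Assume that no window contains such a subsequence. In a window, let $a$ be the $k$-th plus from the start and $b$ the $k$-th plus from the end. There are at least $h-2k+2\ge k$ pluses from $a$ to $b$ inclusive. Let $m_1,m_2,m_3$ be the numbers of minuses before $a$, between $a$ and $b$, and after $b$. By assumption $m_2<k$, and $m_1,m_3$ are not both at least $k$. Since $m_1+m_2+m_3\ge3k-2$, it follows that
\[
m_1<k\iff m_3\ge k .
\]

Shift a window with $m_1<k$ forward by one ray. If a minus leaves, then a plus enters, $a$ is unchanged, and $m_1$ decreases. If a plus leaves, then a minus enters, $b$ is unchanged, and $m_3$ increases. So the property $m_1<k$ is preserved by forward shifts, and it holds for all windows or for none.

However, $m_1<k$ means that the $k$-th plus precedes the $k$-th minus. A shift by $p$ rays reverses all signs, so exactly one of two opposite windows has this property. This is a contradiction. \hfill$\blacksquare$

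\end{document}
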